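\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal M_k}
\newcommand{\D}{\mathcal D_k}
\newcommand{\B}{\mathcal B}
\newcommand{\TV}{\mathrm{TV}}

\title{On the local optimality of the maximum likelihood estimator\\ of a $k$-monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pointwise theory of \citet{BW07} for the maximum likelihood estimator (MLE) of a $k$-monotone density on $(0,\infty)$ requires a nonvanishing $k$-th derivative and rests on a conjecture about Hermite splines. For each fixed $k\ge2$, we prove a pointwise bound that assumes only that the sample is i.i.d.\ from a $k$-monotone density. For every such density, every point $x>0$ and every sample size, the error of the MLE divided by the local Hellinger modulus of continuity has an exponential tail, with constants depending only on $k$. This holds for the density, for its derivatives up to order $k-1$, and for the mixing distribution function. The mean squared error of the MLE is therefore at most a constant multiple of the two-point local minimax risk, with no logarithmic loss. We deduce rates for rough mixing distributions, for finite mixtures, and at the endpoint of a Beta$(1,k)$ density.
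\end{abstract}

\noindent\textbf{Keywords:} adaptation, envelope, $k$-monotone, local minimax risk, mixture model, modulus of continuity.

\section{Introduction}

Let $k\ge2$ be an integer. A density on $(0,\infty)$ is $k$-monotone when it is a scale mixture of Beta$(1,k)$ densities,
\begin{equation}\label{mix}
g(t)=\int_0^\infty \frac{k(y-t)_+^{k-1}}{y^k}\,dF_g(y);
\end{equation}
see \citet{W56}. The case $k=2$ gives the convex decreasing densities, whose MLE converges pointwise at rate $n^{-2/5}$ where the true density $g_0$ has a positive continuous second derivative \citep{GJW01}. For general $k$, \citet{BW10} characterized the MLE and proved its consistency, and \citet{GW09} obtained its Hellinger rate for bounded densities of bounded support.

The pointwise question is harder. \citet{BW07} derived the rate $n^{-(k-j)/(2k+1)}$ for the $j$-th derivative when $g_0^{(k)}$ is continuous and nonzero near the point. They needed an envelope for a class of Hermite spline interpolation errors, indexed by the unknown knots of the estimator, and they conjectured that one exists. \citet{BFW13} presented a counterexample and called for a different proof.

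The purpose of such rates is to show that the MLE estimates $g_0(x)$ as well as possible. We ask whether this is true at \emph{every} $k$-monotone density. The mixing distribution may have atoms, gaps or singular parts. The density may be unbounded, and $x$ may lie far in the tail or at the end of the support. No single rate covers these situations. The appropriate benchmark is the difficulty of the hardest two-point problem containing $g_0$. It was introduced by \citet{CL15} as a local form of the modulus of continuity of \citet{DL91}.

\citet{CL15} attained this benchmark for convex functions in white noise with an estimator designed for the purpose. For monotone functions and densities, \citet{C11} proved an asymptotic optimality property of this kind for the Grenander estimator by means of the switching relation. \citet{CW16} treated the convex least squares estimator on linear pieces of the truth, and at their endpoints up to a factor $\sqrt{\log\log n}$. We show that, for every $k\ge2$, the MLE attains the benchmark up to a factor depending only on $k$, for all densities in the class, all $x>0$ and all $n$. The factor is not explicit, and we do not study limit distributions or the least squares estimator.

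The proof never locates the knots of the MLE. We divide the half-line into deterministic cells, each just long enough that a perturbation of $g_0$ can be cut off inside it. The main step shows that the perturbations have a small envelope on every cell, so that the noise can be bounded in the spirit of \citet{KP90}. The cells are then decoupled by a weighted energy inequality, an idea borrowed from decay estimates for elliptic equations \citep[e.g.][]{A82}.

In Section 2 we state the result and construct the cells. Section 3 deals with the envelope, and Section 4 completes the proof. In Section 5 we compute the resulting rates in three cases.

\section{The modulus of continuity and the main result}

We first fix some notation. For a locally integrable function $h$ on $(0,\infty)$, let $\mu_h=(-1)^kh^{(k)}$ in the sense of distributions. Let $\M$ be the cone of integrable functions $g$ with $\mu_g\ge0$, and let $\D$ be the set of densities in $\M$. The derivatives of order less than $k$ of such a $g$ are eventually monotone, so integrability forces them to vanish at infinity. Hence
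\[
g(t)=\int\frac{(y-t)_+^{k-1}}{(k-1)!}\,d\mu_g(y),\qquad \int g(t)\,dt=\int\frac{y^k}{k!}\,d\mu_g(y),
\]
which is \eqref{mix} with $dF_g=(y^k/k!)\,d\mu_g$. We always use this continuous version of $g$, and we take $g^{(k-1)}$ right-continuous. The cone is stable under multiplication by $(1-t/b)_+^k$, $b>0$, by Leibniz's rule.

Let $X_1,\dots,X_n$ be i.i.d.\ with density $g_0\in\D$, distribution function $G_0$ and mixing distribution $F_0$. Let $\hat g_n$ be the MLE over $\D$; see \citet{BW10} for existence and \citet{S10} for uniqueness. Until Section 5, the symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $C,c$ depend only on $k$.

\subsection{The main result}

Fix $x>0$ and let $\theta(g)$ be one of the functionals
\begin{equation}\label{functionals}
g(x),\quad g'(x),\quad\dots,\quad g^{(k-1)}(x),\quad F_g(x).
\end{equation}
With $H^2(g,g_0)=\int(\sqrt g-\sqrt{g_0})^2$, its local modulus of continuity is
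\[
\omega_n=\sup\{|\theta(g)-\theta(g_0)|:\ g\in\D,\ H^2(g,g_0)\le 1/n\}.
\]

\begin{theorem}\label{main}
For each $k\ge2$ there are constants $C,c>0$, depending only on $k$, such that for all $g_0\in\D$, $n\ge1$, $x>0$ and each functional in \eqref{functionals},
\begin{equation}\label{tail}
P\big(|\theta(\hat g_n)-\theta(g_0)|>z\,\omega_n\big)\le Ce^{-cz},\qquad z>0.
\end{equation}
Consequently, the infimum being over all estimators based on $X_1,\dots,X_n$,
\begin{equation}\label{risk}
E_{g_0}\big(\theta(\hat g_n)-\theta(g_0)\big)^2\ \lesssim\ \omega_n^2\ \le\ 32\,\sup_{g_1\in\D}\ \inf_{\hat\theta}\ \max_{i=0,1}E_{g_i}\big(\hat\theta-\theta(g_i)\big)^2 .
\end{equation}
\end{theorem}

The second inequality in \eqref{risk} is Le Cam's two-point bound. If $H^2(g_1,g_0)\le1/n$, the two product densities have Hellinger affinity at least $1/2$. Their minimum then has integral at least $1/8$, and the average of the two risks is at least $(\theta(g_1)-\theta(g_0))^2/32$. It remains to prove \eqref{tail}.

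\subsection{Gates and cells}

It is convenient to work with intensities. Put
\[
f=ng_0,\quad \hat f=n\hat g_n,\quad e=\hat f-f,\quad m(A)=\int_Af,\quad N=\sum_{i=1}^n\delta_{X_i},\quad \nu=N-m .
\]
The size of a perturbation is measured by
\[
\Delta_A(h)=\int_A\frac{h^2}{f+|h|}\,dt\qquad(0/0=0),
\]
and $A$ is omitted when it is $(0,\infty)$. This functional is convex in $h$ and increasing in $|h|$. It satisfies $\Delta_A(ah)\le\max(|a|,a^2)\Delta_A(h)$ and $\Delta_A(h_1+h_2)\le2\Delta_A(h_1)+2\Delta_A(h_2)$. For any positive $w\ge f$ we also have
\begin{equation}\label{elem}
\int_A|h|\le\Delta_A(h)+\sqrt{m(A)\Delta_A(h)},\qquad
\Delta_A(h)\le\int_A\frac{h^2}{w}+\int_A(w-f).
\end{equation}
The first inequality follows from Cauchy--Schwarz, and the second by distinguishing whether $|h|\ge w-f$. For a \emph{level} $T\ge1$, let
\[
\B_T=\{g\in\M:\ \Delta(g-f)\le T\}.
\]
This is a convex set of convex decreasing functions with bounded integrals. By Fatou's lemma it is compact for locally uniform convergence.

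Call a nondegenerate compact interval $I\subset(0,\infty)$ \emph{regular} if $\sup_If\le4^k(\inf_If+T/|I|)$. For such an interval put
\[
\sigma(I)=T+\sqrt{T|I|\sup\nolimits_If},\qquad d\pi_I=\sigma(I)|I|^{-k-1}1_I(y)\,dy,
\]
\[
r(I)=\max\{r\in[0,1]:\ \mu_g\ge r\pi_I\ \text{ for some } g\in\B_T\}.
\]
Thus $r(I)$ measures how much room for further perturbations can be created on $I$. A \emph{gate} is a finite family of regular intervals with disjoint interiors and positive $r(I)$ such that
\[
\sum r(I)^2\ge c_0 .
\]
The small constant $c_0=c_0(k)\in(0,1)$ is fixed in Section 3. All these notions depend on $T$.

We define a partition $\mathcal P_T$ of $(0,\infty)$, starting from $t_0=x$. Given $t_i$, $i\ge0$, let $(t_i,t')$ be the largest interval, possibly empty, that contains no gate. If $m((t',\infty))\le1$, stop. Otherwise choose $t_{i+1}$ with $m((t',t_{i+1}))=1$. Proceed in the same way to the left of $x$. This produces finitely many \emph{inner cells} $J_i=[t_i,t_{i+1})$ and two \emph{extreme cells}, which are numbered consecutively with the others. Every cell is the union of an interval without a gate and an interval of $m$-measure at most one. Every inner cell has $m$-measure at least one and contains a gate in its interior. We fix one such gate for each inner cell.

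\section{Boundedness of the envelope between gates}

Fix $T\ge1$. Call a compact interval $Z$ \emph{tame} if there are a linear space $V$ of continuous functions on $Z$, of dimension at most $2k$, and a function $\beta\ge0$ with $\Delta_Z(\beta)\lesssim T$, such that every $g\in\B_T$ satisfies
\[
g-f=u+\beta v\ \text{ on } Z,\qquad u\in V,\quad \|v\|_\infty+\TV(v)\le1 .
\]
Here $\TV$ denotes total variation. Note that $V$ and $\beta$ do not depend on $g$.

\begin{proposition}\label{structure}
If $c_0=c_0(k)$ is small enough, every compact interval $[a,b]\subset(0,\infty)$ that contains no gate and has $f(b)>0$ is a union of at most $C$ tame intervals.
\end{proposition}

Fix such an interval $[a,b]$. All intervals in this section lie in it, and none of the implied constants in this section depends on $c_0$. Given a compact interval $Z$ and a continuous $w\ge f$ on $Z$ with $\int_Z(w-f)\le T$, call $K\in C_c^\infty(0,\infty)$ \emph{admissible} if
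\[
K\ge0,\qquad \sup_{g\in\B_T}\int K\,d\mu_g\le1,\qquad T\int_Zw\,(K^{(k)})^2\le1 .
\]

\begin{lemma}\label{dual}
If $I$ is regular and $r(I)<\varrho\le1$, some admissible $K$ has $\sup_IK\ge|I|^k/(6\varrho\,\sigma(I))$. In particular this holds with $\varrho=\sqrt{c_0}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of distributions $\mu_g+\mu_v-\lambda$, where $g\in\B_T$, $\lambda\ge0$, and $v$ vanishes off $Z$ with $\int_Zv^2/w\le T$. It is convex. It is also weak-$*$ closed, being the sum of two compact sets and a closed cone.

Suppose $6\varrho\pi_I\in\mathcal C$. Then $g+v\in\M$, and $\Delta(g+v-f)\le6T$ by \eqref{elem}. The element $f+(g+v-f)/6$ of $\B_T$ shows that $r(I)\ge\varrho$, which is false. By the Hahn--Banach theorem there is therefore a test function $K$ with
\[
6\varrho\int K\,d\pi_I>\sup_{\xi\in\mathcal C}\langle \xi,K\rangle .
\]
The supremum is finite only if $K\ge0$, and it then equals $\sup_g\int K\,d\mu_g+(T\int_Zw(K^{(k)})^2)^{1/2}$. Normalize the left side to be one.
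\end{proof}

\subsection{Intervals with a flat right end}

\begin{lemma}\label{flat}
Let $A\ge1$, and put $w_0=\inf_Zf+T/|Z|$. Suppose that $f\le Aw_0$ on a subinterval of $Z$ of length $|Z|/A$. If $c_0$ is small enough in terms of $k$ and $A$, then $Z$ is tame.
\end{lemma}

\begin{proof}
Take $w=f+T/|Z|$ and $\sigma_0=\sqrt{T|Z|w_0}$. Divide the subinterval into $\lceil\log_2(A+1)\rceil$ equal parts. On one part $I$, the monotone function $w$ varies by a factor at most two. This $I$ is regular, and $|Z|/|I|$ and $\sigma(I)/\sigma_0$ are bounded in terms of $A$. For small $c_0$, Lemma~\ref{dual} and Cauchy--Schwarz give an admissible $K$ with
\[
\sup_ZK\ge(k+1)|Z|^k/\sigma_0,\qquad \int_Z|K^{(k)}|\le|Z|/\sigma_0 .
\]
Since $\sup_{g\in\B_T}\mu_g(Z)<\infty$, we may add a small constant to $K$ so that $K>0$ on $Z$ and $\int_ZK\,d\mu_g\le2$.

We interpolate at weighted Fekete points. Choose $z_1,\dots,z_k\in Z$ maximizing $\prod_{i<j}|z_i-z_j|/\prod_iK(z_i)$, and let $\ell_i$ be their Lagrange polynomials. Maximality gives $|\ell_i(y)|K(z_i)\le K(y)$ on $Z$. By Rolle's theorem,
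\[
\Big|K-\sum_iK(z_i)\ell_i\Big|\le|Z|^{k-1}\int_Z|K^{(k)}|\le|Z|^k/\sigma_0\quad\text{on } Z.
\]
So one of the terms, say the $k$-th, has supremum norm at least $|Z|^k/\sigma_0$. With $P(y)=\prod_{i<k}(y-z_i)$ this yields $K\ge|Z||P|/\sigma_0$ on $Z$, and hence
\begin{equation}\label{Pmass}
\int_Z|P|\,d|\mu_{g-f}|\le4\sigma_0/|Z|,\qquad g\in\B_T .
\end{equation}

Now interpolate $y\mapsto(y-t)_+^{k-1}$ at $z_1,\dots,z_{k-1}$. The error is $P(y)$ times the divided difference $[z_1,\dots,z_{k-1},y](\cdot-t)_+^{k-1}$. By the Hermite--Genocchi formula, this divided difference is a nonincreasing function of $t$ with values in $[0,1]$. Integrate over $y\in Z$ against $\mu_{g-f}$, and note that the mass outside $Z$ contributes a polynomial on $Z$. Let $V$ be spanned by the polynomials of degree less than $k$ and the functions $(z_i-\cdot)_+^{k-1}$, $i<k$. By \eqref{Pmass} we obtain the required decomposition with $\beta=C\sigma_0/|Z|$. Finally $\Delta_Z(\beta)\lesssim T$ by \eqref{elem}.
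\end{proof}

\subsection{The number of heavy scales}

For the rest of this section we use the coordinate $s=b-t\in[0,S]$, where $S=b-a$, without changing the names of functions and measures. Thus $f(s)$ is nondecreasing. If $Sf(S)\le T$, Lemma~\ref{flat} applies to the whole interval. Otherwise define $s_0$ by $s_0f(s_0)=T$ and put $s_l=2^ls_0$. A \emph{shell} is an interval $[s_l,s_{l+1}]\subset[0,S]$ with $l\ge0$. It is \emph{heavy} if
\[
\mu_f([s_l,s_{l+1}])\ge s_l^{-k}\sqrt{Ts_lf(s_l)},
\]
and \emph{light} otherwise.

We shall use the following expansion twice. Write the Taylor polynomial of degree $k-1$ of $K$ at $s$ as $y\mapsto\sum_{p<k}c_p(s)y^p$. Then $|c_p'(s)|\le s^{k-1-p}|K^{(k)}(s)|$. If $K$ is admissible, $0<\Omega\le w$, and $U(s)=s^k/\sqrt{Ts\,\Omega(s)}$, Cauchy--Schwarz gives, for positive $s,s'\in Z$,
\begin{equation}\label{modes}
K(s)=\sum_{p=0}^{k-1}c_p(s)s^p,\qquad
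|c_p(s)-c_p(s')|^2\le\bigg|\int_{s'}^s\Big(\frac{U(y)}{y^p}\Big)^2\frac{dy}{y}\bigg| .
\end{equation}

\begin{lemma}\label{heavy}
If $c_0$ is small enough, there are at most $C$ heavy shells.
\end{lemma}

\begin{proof}
Otherwise there are $k$ heavy shells $[\rho_p,2\rho_p]$, $0\le p<k$, with $\rho_{p+1}\ge A\rho_p$, where $A=A(k)\ge2$ is large. Take $Z=[0,S]$ and $w=\max(f,T/s_0)$.

Let $\Omega$ be continuous and proportional to $s^{2(k-q)}$ on $[\rho_{q-1},\rho_q]$ for $0\le q\le k$, where $\rho_{-1}=0$ and $\rho_k=\infty$. Normalize it so that $\min_{(0,S]}w/\Omega=1$. The ratio decreases on $(0,s_0]$ and is nondecreasing beyond $\rho_{k-1}$. So the minimum is attained at some $s_*\in[s_0,\rho_{k-1}]$, where $\Omega(s_*)=f(s_*)$. Since
\[
w(s_*/2)\ge\Omega(s_*/2)\ge4^{-k}f(s_*),
\]
the interval $I=[s_*/2,s_*]$ is regular. Also $\sigma(I)\lesssim\sqrt{Ts_*\Omega(s_*)}$. Lemma~\ref{dual} gives an admissible $K$ with
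\begin{equation}\label{large}
\sup_IK\gtrsim c_0^{-1/2}U(s_*).
\end{equation}

On $[\rho_{q-1},\rho_q]$ the function $U(s)/s^p$ is proportional to $s^{q-p-1/2}$. It therefore grows at least like a square root as $s$ moves away from $\rho_p$, in either direction. Put $a_p=c_p(\rho_p)$ and $\alpha_p=|a_p|\rho_p^p/U(\rho_p)$. By \eqref{modes},
\[
\Big|K(s)-\sum_pa_ps^p\Big|\le kU(s),\qquad
\frac{|a_p|s^p}{U(s)}\le\alpha_p\min\Big(\frac{s}{\rho_p},\frac{\rho_p}{s}\Big)^{1/2}.
\]
Choose $p$ with $\alpha_p$ maximal. Its shell is heavy, $\int K\,d\mu_f\le1$ and $\Omega(\rho_p)\le f(\rho_p)$. So the shell contains a point $y$ with $K(y)\le U(\rho_p)\lesssim U(y)$. Evaluating the expansion at $y$ gives
\[
\alpha_p/\sqrt2\le C+k\alpha_p\sqrt{2/A}.
\]
For large $A$ this implies $\alpha_p\lesssim1$. Then $K\lesssim U$ on $(0,S]$, which contradicts \eqref{large} when $c_0$ is small.
\end{proof}

\subsection{Intervals on which the density is a power}

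The next case occurs to the left of an atom of the mixing distribution. For even $k$, it is the reason why a gate is allowed to consist of many intervals.

\begin{lemma}\label{power}
Let $Z$ be a union of consecutive shells on which $\alpha s^{k-1}\le f(s)\lesssim\alpha s^{k-1}$ for some $\alpha>0$. If $c_0$ is small enough, $Z$ is a union of at most $C$ tame intervals.
\end{lemma}

\begin{proof}
Take $w=f$ and $\Omega(s)=\alpha s^{k-1}$, so that $U(s)=s^{k/2}/\sqrt{T\alpha}$. For $p\ne k/2$, replace $c_p(s)$ in \eqref{modes} by its value at the end of $Z$ where $U(s)/s^p$ is smallest. Every admissible $K$ then has an expansion
\begin{equation}\label{tau}
\Big|\frac{K(s)}{U(s)}-\sum_{p=0}^{k-1}\tau_p(s)\Big|\le k,\qquad s\in Z.
\end{equation}
For $p\ne k/2$, the term $\tau_p$ is a constant multiple of $s^{p-k/2}$. For even $k$, the remaining term $\tau_{k/2}=\sqrt{T\alpha}\,c_{k/2}$ satisfies
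\begin{equation}\label{critical}
|\tau_{k/2}(s)-\tau_{k/2}(s')|^2\le|\log(s/s')| .
\end{equation}

Let $M=M(k)\ge4k$ be large. We first cover $Z$ by at most three intervals, on each of which a single admissible $K$ satisfies
\begin{equation}\label{taustar}
\tau_*:=\max_p|\tau_p|\ge M,\qquad \int\tau_*^{-2}\,\frac{ds}{s}\lesssim M^{-2}.
\end{equation}
Consider the shells throughout which some admissible $K$ has $|\tau_p|\ge M$ for some $p>k/2$. The $K$ belonging to the innermost such shell satisfies \eqref{taustar} from that shell outwards. In the same way, the indices $p<k/2$ account for an inner segment of $Z$. Either segment may be empty.

Suppose that $d\ge1$ shells remain between these segments. On them every admissible $K$ has $|\tau_p|\lesssim M$ for all $p\ne k/2$. Each shell contains a regular interval $I$ of comparable length, with $|I|^k/\sigma(I)\gtrsim U$ on $I$. As there is no gate, one of these $d$ intervals has $r(I)<\sqrt{c_0/d}$. By Lemma~\ref{dual}, some admissible $K$ has $K/U\gtrsim\sqrt{d/c_0}$ at a point of that interval. For small $c_0$, this contradicts \eqref{tau} if $k$ is odd. If $k$ is even, \eqref{tau} and \eqref{critical} give $|\tau_{k/2}|\ge M\sqrt d$ on all $d$ shells, which implies \eqref{taustar}.

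Fix one of the three intervals and its $K$. For $p\ne q$, consider the set where both $|\tau_p|$ and $|\tau_q|$ are at least $\tau_*/(4k)$, and hence at least one. This set has bounded diameter in the variable $\log s$. Indeed, the terms with index different from $k/2$ are distinct nonconstant powers of $s$. By \eqref{critical}, $|\tau_{k/2}|$ changes by a factor at most $1+|\log(s/s')|^{1/2}$ between points where it is at least one. The convex hulls of these sets are thus intervals on which $f$ varies by a bounded factor, and they are tame by Lemma~\ref{flat}.

On each of the boundedly many remaining intervals $Z'$, a single index $p$ dominates, by continuity. Then \eqref{tau} gives $K/U\ge|\tau_p|/2$ on $Z'$. If $p=k/2$, \eqref{taustar} shows that $\sup_{Z'}\tau_p^2\gtrsim M^2\int_{Z'}ds/s$. For large $M$, \eqref{critical} then shows that $|\tau_p|$ varies by a factor at most two on $Z'$. In all cases there is $\kappa>0$ such that, on the closure of $Z'$,
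\[
K(s)\ge\kappa s^p,\qquad \int_{Z'}\Big(\frac{U(s)}{\kappa s^p}\Big)^2\frac{ds}{s}\lesssim1 .
\]
Replace $Z'$ by its closure. Then $\int_{Z'}y^p\,d|\mu_{g-f}|(y)\le2/\kappa$ for $g\in\B_T$. In the present coordinate the kernel is $(s-y)_+^{k-1}$, and
\[
(s-y)_+^{k-1}=\sum_{j<p}\binom{k-1}{j}(-y)^js^{k-1-j}+y^ps^{k-1-p}\,Q_p(y/s).
\]
Here $Q_p(z)$ is a polynomial in $z$ on $(0,1]$ and in $1/z$ on $[1,\infty)$, so it is bounded and of bounded variation. Integrating against $\mu_{g-f}$ gives the required decomposition, with $V$ the polynomials of degree less than $k$ and $\beta(s)=Cs^{k-1-p}/\kappa$. Finally,
\[
\Delta_{Z'}(\beta)\le\int_{Z'}\frac{\beta^2}{f}\lesssim T\int_{Z'}\Big(\frac{U(s)}{\kappa s^p}\Big)^2\frac{ds}{s}\lesssim T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{structure}]
Let $\bar\mu(s)$ be the mass that $\mu_f$ gives to $(b-s,\infty)$ in the original coordinate. For $s'\le s$ the mixture representation gives
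\[
f(s)\lesssim f(s')+\bar\mu(s)s^{k-1},\qquad \bar\mu(s/2)s^{k-1}\lesssim f(s).
\]
Let $[s',s'']$ be a maximal run of light shells. Since $s_lf(s_l)\ge2^lT$, each of its shells satisfies
\[
\bar\mu(s_{l+1})\le\bar\mu(s_l)+2^{-l/2}s_l^{1-k}f(s_l).
\]
Fix a shell $[s_j,s_{j+1}]$ of the run, and put $A_l=\bar\mu(s_l)+s_j^{1-k}f(s_j)$ for $l\ge j$. Within the run, $A_{l+1}\le(1+C2^{-l/2})A_l$. Therefore $\bar\mu(s'')\lesssim A_j\lesssim s_j^{1-k}f(2s_j)$. It follows that
\[
f(s)\asymp f(s')+\bar\mu(s'')s^{k-1},\qquad s\in[2s',s''].
\]
When it is nondegenerate, the interval $[2s',s'']$ thus splits into a part covered by Lemma~\ref{flat} and a part covered by Lemma~\ref{power}.

By Lemma~\ref{heavy} there are boundedly many runs. What remains of $[0,S]$ consists of $[0,s_0]$, boundedly many shells, and an incomplete last shell. The component containing $[0,s_0]$ has length at most $Cs_0$, and $f\le T/s_0$ on $[0,s_0]$, so Lemma~\ref{flat} applies to it. Enlarge each other component by the shell preceding it, on which $f$ varies by a bounded factor. Lemma~\ref{flat} applies again. In all uses of that lemma $A$ depends only on $k$, so a single $c_0(k)$ serves throughout.
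\end{proof}

\section{Localization of the likelihood conditions}

From now on $c_0$ is fixed. We work on the event of probability one that $f(X_i)>0$ for all $i$; also $\hat f(X_i)>0$. For continuous integrable $h$, put
\[
\Lambda(h)=\int h\,dt-\int\frac{h}{\hat f}\,dN,\qquad R(y)=\Lambda\Big(\frac{(y-\cdot)_+^{k-1}}{(k-1)!}\Big).
\]
The characterization of the MLE \citep[equation (2.6)]{BW07}, which does not involve the spline conjecture, says that
\begin{equation}\label{fenchel}
R\ge0\ \text{ on }(0,\infty),\qquad R=0\quad\mu_{\hat f}\text{-almost everywhere}.
\end{equation}
By Fubini's theorem, $\Lambda(h)=\int R\,d\mu_h$ for $h\in\M-\M$.

\subsection{Cutting at a gate}

Let $h\in\M-\M$ and let $I$ be a regular interval. Let $\chi_I$ be a rescaled copy of a fixed smooth step, rising from $0$ to $1$ in the second quarter of $I$. There are a continuous function $c_I$ supported in the middle half of $I$ and a function $p_I$ supported in $I$ such that
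\begin{equation}\label{cut}
\mu_{\chi_Ih+c_I}=\chi_I\mu_h+p_I\,dy,\qquad
\TV(c_I)\lesssim\frac{\|h\|_{L_1(I)}}{|I|},\qquad |p_I|\lesssim\frac{\|h\|_{L_1(I)}}{|I|^{k+1}} .
\end{equation}
To see this, use $\chi_Ih^{(k)}=\sum_{i=0}^k(-1)^i\binom ki(\chi_I^{(i)}h)^{(k-i)}$. Integrating the terms with $i\ge1$ from the left gives $\chi_Ih^{(k)}=(\chi_Ih+\tilde c)^{(k)}$. The function $\tilde c$ vanishes up to the first quarter point, is a polynomial of degree less than $k$ beyond the midpoint, and has variation $\lesssim\|h\|_{L_1(I)}/|I|$ on $I$. Cutting this polynomial off smoothly in the third quarter proves \eqref{cut}.

For the gate of an inner cell $J_i$, put $\lambda_I=r(I)^2/\sum_{I'}r(I')^2$. Let $\chi_i,c_i,p_i$ be the averages of $\chi_I,c_I,p_I$ with these weights. Put also
\[
y_I(h)=\|h\|_{L_1(I)}/\sigma(I),\qquad Y_i(h)=\Big(\sum_Iy_I(h)^2\Big)^{1/2}.
\]
By Cauchy--Schwarz and \eqref{elem},
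\begin{equation}\label{Y}
\sum_I\frac{\lambda_Iy_I(h)}{r(I)}\le\frac{Y_i(h)}{\sqrt{c_0}},\qquad\text{and}\qquad
Y_i(h)\le\sqrt{\Delta_{J_i}(h)/T}\quad\text{if }\Delta_{J_i}(h)\le T.
\end{equation}

Numbers $\varphi_i\in[0,1]$ attached to the division points $t_i$ define a \emph{weight} $\varphi$. It is the continuous function equal to $\varphi_i+(\varphi_{i+1}-\varphi_i)\chi_i$ on each inner cell and constant on each extreme cell. By \eqref{cut}, the function
\[
h^\varphi=\varphi h+\sum_i(\varphi_{i+1}-\varphi_i)c_i
\]
has $\mu_{h^\varphi}=\varphi\mu_h+\sum_i(\varphi_{i+1}-\varphi_i)p_i\,dy$, the sums being over inner cells. Applying $\Lambda$ to $h^\varphi$ gives
\begin{equation}\label{identity}
\int\varphi R\,d\mu_h=\Lambda(\varphi h)+\sum_i(\varphi_{i+1}-\varphi_i)\Gamma_i(h),\qquad
\Gamma_i(h)=\Lambda(c_i)-\int Rp_i\,dy .
\end{equation}

\begin{lemma}\label{localize}
Let $\varphi_i=1$ at one or two consecutive division points and $\varphi_i=0$ at the others. Suppose that $\Delta_J(e)\le T$ for each cell $J$ adjacent to those one or two points. Then $e^\varphi\in C_1(\B_T-\B_T)$, where $C_1\ge1$ depends only on $k$.
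\end{lemma}

\begin{proof}
At most two gates are involved. For each of their intervals choose $g_I\in\B_T$ with $\mu_{g_I}\ge r(I)\pi_I$. By \eqref{Y}, for a small constant $a>0$ the coefficients in
\[
g_2=f+a\sum_I\frac{\lambda_Iy_I(e)}{r(I)}(g_I-f)
\]
sum to at most $1/2$. So $g_2\in\B_T$ and $\mu_{g_2}\ge\frac12\mu_f+a\sum_I\lambda_Iy_I(e)\pi_I$. On the other hand, \eqref{cut} gives $\mu_{e^\varphi}\ge-\mu_f-C\sum_I\lambda_Iy_I(e)\pi_I$. Hence $g_1=g_2+a'e^\varphi\in\M$ for a small constant $a'>0$.

We have $|c_I|\lesssim\sigma(I)/|I|$. Regularity and \eqref{elem} with $w=f+T/|I|$ give $\Delta(c_I)\lesssim T$, and convexity gives $\Delta(e^\varphi)\lesssim T$. Thus $g_1,g_2\in\B_{CT}$, and it suffices to shrink both towards $f$ by the factor $C$.
\end{proof}

\subsection{The noise on a cell}

Let $\Phi_1(z)=\max(-1,\min(z,1))$. Let $\Phi_2(z)=z/\max(1+z,\frac12)$ for $z\ge-1$ and $\Phi_2(z)=-2$ for $z<-1$. For a cell $J_i$ of $\mathcal P_T$, define
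\[
W(J_i)=\sup_{\chi,\Phi,h}\Big|\int_{J_i}\chi\,\Phi(h/f)\,d\nu\Big|+\sum_I\lambda_I\sqrt{\frac{T}{m(I)}}\;O(I).
\]
The supremum is over $\chi\in\{1,\chi_i\}$, $\Phi\in\{\Phi_1,\Phi_1^2,\Phi_2,\Phi_2^2\}$ and $h\in C_1(\B_T-\B_T)$. The sum is over the intervals of the gate with $m(I)>T$, and $O(I)$ is the supremum of $|\nu(I')|$ over subintervals $I'$ of $I$. For an extreme cell, $\chi=1$ and the sum is omitted.

\begin{lemma}\label{noise}
For every $\delta\in(0,1)$ there are $T_\delta,c_\delta>0$, depending only on $k$ and $\delta$, such that $P(W(J)>\delta T)\le e^{-c_\delta T}$ for all $T\ge T_\delta$ and all cells $J$ of $\mathcal P_T$.
\end{lemma}

\begin{proof}
Trim the ends of the gate-free part of $J$. By Proposition~\ref{structure}, $J$ is covered by boundedly many tame intervals and a set of $m$-measure at most three. This set contributes at most $C$ to $EW(J)$.

On a tame interval $Z$ each $h$ is of the form $u+2C_1\beta v$, with $u$ in the symmetric convex body $\{u\in V:\Delta_Z(u)\le CT\}$. Choose a basis $u_1,\dots,u_d$ of $V$ in this body with maximal absolute determinant. By Cramer's rule, $u=\sum a_ju_j$ with $|a_j|\le1$. So
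\[
\mathcal E=\sum_j|u_j|+2C_1\beta
\]
is an envelope for $h$ on $Z$, and $\Delta_Z(\mathcal E)\lesssim T$.

The part of $Z$ where $\mathcal E>T^{1/3}f$ has $m$-measure $\lesssim T^{2/3}$. Since $\Phi$ is bounded, it contributes $\lesssim T^{2/3}$ to $EW(J)$. For any fixed measurable subset $Z'$ of the rest, $\int_{Z'}\mathcal E^2/f\lesssim T^{4/3}$. Each $\Phi$ is Lipschitz and vanishes at zero. Symmetrization and the contraction principle \citep[Theorem 4.12]{LT91} bound the contribution of $Z'$ by a constant times
\[
E\sup_h\Big|\sum_{j=1}^n\varepsilon_j1_{Z'}(X_j)\frac{h(X_j)}{f(X_j)}\Big|\lesssim\Big(\int_{Z'}\frac{\mathcal E^2}{f}\Big)^{1/2}\lesssim T^{2/3},
\]
where the $\varepsilon_j$ are independent random signs. Here the terms $u_j$ are bounded by Cauchy--Schwarz. The term $\beta v$ is bounded by summation by parts along the ordered sample and Doob's inequality. Symmetrization and Doob's inequality also give $EO(I)\lesssim\sqrt{m(I)}$. Altogether $EW(J)\lesssim T^{2/3}$.

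The variable $W(J)$ is a supremum of $|\int\phi\,d\nu|$ over a separable class with $|\phi|\lesssim1$ and $\int\phi^2dm\lesssim T$, because $f\,\Phi(h/f)^2\lesssim h^2/(f+|h|)$. For such a class, Talagrand's inequality in Bousquet's form \citep[Theorem 12.5]{BLM13} gives
\[
P\big(W(J)>2EW(J)+C\sqrt{Ty}+Cy\big)\le e^{-y},\qquad y>0.
\]
Take $y$ to be a small multiple of $\delta^2T$.
\end{proof}

\subsection{Descent over the levels}

For an interval $J$, put
\[
A(J)=\Delta_J(e)+\int_J(f/\hat f-2)_+\,dN+\int_JR\,d\mu_f,\qquad
B_T(J)=\sup_{g\in\B_T}\int_JR\,d\mu_g .
\]
Let $\check f=\max(\hat f,f/2)$, a nonincreasing function. Where $f>0$, let $\psi=e/\check f=\Phi_2(e/f)$; elsewhere let $\psi=0$. Wherever the ratios are defined and $f>0$,
\begin{equation}\label{check}
f/\hat f=f/\check f+(f/\hat f-2)_+,\qquad |f/\check f-1|\le|\psi|\le2|e|/f .
\end{equation}

\begin{lemma}\label{commutator}
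If $J_i$ is an inner cell with $A(J_i)\le T$ and $W(J_i)\le T$, then for all $h\in\M-\M$,
\[
|\Gamma_i(h)|\lesssim\big(T+B_T(J_i)\big)Y_i(h).
\]
\end{lemma}

\begin{proof}
Let $I$ belong to the gate, and write $y=y_I(h)$ and $B=B_T(J_i)$. By definition of $r(I)$, $\int R\,d\pi_I\le B/r(I)$. So $|\int Rp_I|\lesssim yB/r(I)$ by \eqref{cut}. It remains to bound $\Lambda(c_I)$.

Suppose first that $|I|\inf_If\le T$, so that $\sigma(I)\asymp T$. Let $\zeta\ge0$ be a rescaled smooth bump supported in $I$ and equal to one on its middle half. Then
\[
\int\frac{\zeta}{\hat f}\,dN=\int\zeta\,dt-\int R\,d\mu_\zeta\lesssim|I|+|I|^{-k}\int_IR .
\]
Since $|c_I|\lesssim yT\zeta/|I|$, we get $|\Lambda(c_I)|\lesssim y(T+B/r(I))$.

Suppose next that $|I|\inf_If>T$. Then $f\asymp m(I)/|I|$ on $I$, $m(I)>T$, and $\sigma(I)\asymp\sqrt{Tm(I)}$. By \eqref{check},
\[
\Lambda(c_I)=\int c_I(1-f/\check f)\,dt-\int\frac{c_I}{\check f}\,d\nu-\int\frac{c_I}{f}(f/\hat f-2)_+\,dN .
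\]
The function $1/\check f$ is monotone and at most $2/f$, so $\TV(c_I/\check f)\lesssim y\sigma(I)/m(I)$. As $\|e\|_{L_1(I)}\le\sigma(I)$, we obtain
\[
|\Lambda(c_I)|\lesssim\frac{y\sigma(I)}{m(I)}\big(\sigma(I)+O(I)+T\big)\lesssim y\Big(T+\sqrt{T/m(I)}\,O(I)\Big).
\]
Sum with the weights $\lambda_I$, and use $y_I(h)\le Y_i(h)$ and \eqref{Y}.
\end{proof}

\begin{lemma}\label{improve}
For each $\eta\in(0,1)$ there are $C_2\ge2$, an integer $L$ and $\delta\in(0,1)$, depending only on $k$ and $\eta$, with the following property. Suppose that all cells of $\mathcal P_T$ with $|i-i_0|\le L+2$ satisfy
\[
A(J_i)\le T,\qquad B_T(J_i)\le C_2T,\qquad W(J_i)\le\delta T .
\]
Then $A(J_{i_0})\le\eta T$ and $B_T(J_{i_0})\le\eta C_2T$.
\end{lemma}

\begin{proof}
For an integer $2\le\ell\le L$, use the weight given by $\varphi_i=(1-|i-i_0|/\ell)_+^2$. It is supported on at most $2\ell$ cells, and $\varphi\ge1/4$ on $J_{i_0}$. By Lemma~\ref{localize}, on each of these cells $e$ agrees with an element of $C_1(\B_T-\B_T)$. Hence $W$ controls the integrals of $\varphi\psi$ and $\varphi\psi^2$ against $\nu$ over each cell. The implied constants below do not depend on $\ell$, $C_2$ or $\delta$.

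\emph{The bound on $B_T$.} Let $h=g-f$ with $g\in\B_T$. Put $u=\Phi_1(h/f)$ where $f>0$ and $u=0$ elsewhere. Since $h\ge-f$, \eqref{check} gives, at the observations,
\[
h/\hat f\ \ge\ uf/\hat f\ \ge\ u-u^2-\psi^2-(f/\hat f-2)_+ .
\]
Moreover $h-fu+fu^2\lesssim h^2/(f+|h|)$ and $f\psi^2\lesssim e^2/(f+|e|)$. Each cell therefore contributes at most $CT$ to $\Lambda(\varphi h)$. We have $|\varphi_{i+1}-\varphi_i|\le2/\ell$, and $\sum_iY_i(h)^2\le1$ by \eqref{Y}. Now \eqref{identity}, Lemma~\ref{commutator} and Cauchy--Schwarz give
\[
B_T(J_{i_0})\lesssim\ell T+C_2T/\sqrt\ell .
\]
Choose first $\ell=\ell_0$ and then $C_2$ so large that $B_T(J_{i_0})\le\eta C_2T$.

\emph{The bound on $A$.} Take $\ell=L\ge\ell_0$ and $h=e$. By \eqref{fenchel}, the left side of \eqref{identity} is $-\int\varphi R\,d\mu_f$. On the right side,
\[
\Lambda(\varphi e)=\int\varphi(e-f\psi)\,dt+\int\varphi(\psi-e/\hat f)\,dN-\int\varphi\psi\,d\nu .
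\]
Distinguishing whether $\hat f\ge f/2$, we find
\[
e-f\psi\ge\frac{e^2}{f+|e|},\qquad \psi-\frac{e}{\hat f}\ge\frac12(f/\hat f-2)_+,
\]
the latter at the observations. Let $a_i=\inf_{J_i}\varphi$ and $\Sigma=\sum_ia_iA(J_i)$. For inner cells $|\varphi_{i+1}-\varphi_i|\le2\sqrt{a_i}/L+1/L^2$. Lemma~\ref{commutator} and \eqref{Y} then give, with the sum over the support of $\varphi$,
\[
\Sigma\lesssim L\delta T+C_2\sqrt T\sum_i\Big(\frac{\sqrt{a_i}}{L}+\frac1{L^2}\Big)\sqrt{A(J_i)}
\lesssim L\delta T+C_2\sqrt{\frac{T\Sigma}{L}}+\frac{C_2T}{L}.
\]
Thus $A(J_{i_0})\le4\Sigma\lesssim(L\delta+C_2^2/L)T$. Choose $L$ large and then $\delta$ small.
\end{proof}

\begin{proposition}\label{descent}
Let $T$ be a power of two exceeding a constant that depends only on $k$. With probability at least $1-Ce^{-cT}$, the two cells of $\mathcal P_T$ adjacent to $x$ satisfy $A\le T$, $B_T\le CT$ and $W\le T$.
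\end{proposition}

\begin{proof}
Let $I$ be regular at level $T$. Each half $I'$ of $I$ is regular at level $T/2$. Replacing $g$ by $(f+g)/2$ shows that $r(I')$ at level $T/2$ is at least $2^{-k-2}$ times $r(I)$ at level $T$. So $4^{k+2}$ disjoint gates at level $T$ produce a gate at level $T/2$. Inner cells have $m$-measure at least one, and it follows that each cell of $\mathcal P_{T/2}$ meets at most $D$ cells of $\mathcal P_T$, for some $D=D(k)$.

Take the constants of Lemma~\ref{improve} for $\eta=1/(2D)$, and an integer $q$ with $2^q\ge8D$. Let $\mathsf S(T)$ be the statement that
\[
A(J_i)\le T\ \text{ and }\ B_T(J_i)\le C_2T\quad\text{for all cells of $\mathcal P_T$ with }|i|\le T^q .
\]
This holds whenever $T\ge4n$. Indeed, $\Delta(e)\le2n$, and
\[
\int(f/\hat f)\,dN+\int R\,d\mu_f=n,\qquad \int R\,d\mu_g\le\int g\le n+T+\sqrt{nT}\le2T\quad(g\in\B_T).
\]

Suppose that $T$ is large, that $\mathsf S(T)$ holds, and that $W(J_i)\le\delta T$ for $|i|\le T^q$. Lemma~\ref{improve} improves both bounds by the factor $\eta$ for $|i|\le T^q/2$. Each cell of $\mathcal P_{T/2}$ with index at most $(T/2)^q$ in absolute value is covered by $D$ of these cells, because both partitions start at $x$. Since $A$ and $B_T$ are subadditive and $B_{T/2}\le B_T$, the statement $\mathsf S(T/2)$ follows.

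Descend from a power of two above $\max(T,4n)$ to the given level $T$. By Lemma~\ref{noise}, the probability that one of the required bounds on $W$ fails is at most
\[
\sum_{j\ge0}3(2^jT)^qe^{-c_\delta2^jT}\le Ce^{-cT}. \qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{main}}

Work on the event of Proposition~\ref{descent}. Let $\varphi$ be the weight with $\varphi_0=1$ and all other $\varphi_i=0$. Then $e^\varphi=e$ near $x$. By Lemma~\ref{localize} and convexity of $\Delta$, we have $e^\varphi\in C_1T(\B_1-\B_1)$.

Let $\mathcal L$ be a linear functional on $\M-\M$ that equals $\theta$ or $1-\theta$ on $\D$. For $g\in\B_1$, the function $g_*=g_0+(g/n-g_0)/8$ satisfies
\[
H^2(g_*,g_0)\le2\Delta(ng_*-f)/n\le1/(4n).
\]
Its integral $a$ therefore has $|\sqrt a-1|\le1/(2\sqrt n)$, and $H^2(g_*/a,g_0)\le1/n$. Writing $g_*-g_0=a(g_*/a-g_0)+(a-1)g_0$, we obtain
\begin{equation}\label{almost}
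|\mathcal L(e^\varphi)|/n\lesssim T\big(\omega_n+|\mathcal L(g_0)|/\sqrt n\big).
\end{equation}
To absorb the last term we use the following alternatives. If $u\in\M$, $u\le g_0$ and $\bar u=\int u$, then
\begin{equation}\label{alt}
g=\frac{g_0+\varepsilon u}{1+\varepsilon\bar u}\in\D,\qquad H^2(g,g_0)\le\int\frac{(g-g_0)^2}{g_0}\le\varepsilon^2\bar u\qquad(\varepsilon>0).
\end{equation}
Let $u_b(t)=g_0(t)(1-t/b)_+^k$. Both factors decrease, so $G_0(b)/(k+1)\le\bar u_b\le G_0(b)$ by Chebyshev's integral inequality.

\emph{The derivatives.} Let $\mathcal L(g)=g^{(j)}(x)$, so that $\mathcal L(e^\varphi)=\mathcal L(e)$. Use \eqref{alt} with $u=u_b$ and $\varepsilon=n^{-1/2}$. This gives
\[
2\sqrt n\,\omega_n\ge|u_b^{(j)}(x)-\bar u_b\,g_0^{(j)}(x)| .
\]
If $G_0(x)\ge1/(8k)$, take $b=x$. Then $u_b^{(j)}(x)=0$ and $\bar u_b\gtrsim1$. Otherwise take $b$ to be the median of $G_0$. Concavity of $G_0$ gives $x/b\le1/(4k)$. All terms in Leibniz's rule have the same sign, so $|u_b^{(j)}(x)|\ge\frac34|g_0^{(j)}(x)|$, while $\bar u_b\le\frac12$. In both cases $|g_0^{(j)}(x)|\lesssim\sqrt n\,\omega_n$. By \eqref{almost}, $|\theta(\hat g_n)-\theta(g_0)|\lesssim T\omega_n$.

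\emph{The mixing distribution.} If $F_0(x)\le1/2$, put $\mathcal S=(0,x]$ and $\kappa=G_0(x)$. Otherwise put $\mathcal S=(x,\infty)$ and $\kappa=1-F_0(x)$. Let $\mathcal L(h)=\int_{\mathcal S}(y^k/k!)\,d\mu_h$. Since $F_0\le G_0$, we have $\mathcal L(g_0)\le\kappa$ and $m(\mathcal S)\le n\kappa$. We claim that
\begin{equation}\label{lowerF}
1/n+\sqrt{\kappa/n}\lesssim\omega_n .
\end{equation}
For the first term, mix $F_0$ with a point mass in $\mathcal S$ of weight $1/(2n)$. For the second, when $\kappa>0$, use \eqref{alt} with $\varepsilon=(n\bar u)^{-1/2}$. Take $u=u_x$ in the first case, and let $u$ be the part of the mixture \eqref{mix} with $y>x$ in the second. Then $\bar u\asymp\kappa$ and $\mu_u$ is carried by $\mathcal S$. The mixing mass outside $\mathcal S$, which is at least $1/2$, is divided by $1+\sqrt{\bar u/n}$. This proves \eqref{lowerF}.

Let $J$ be the cell adjacent to $x$ on the side of $\mathcal S$. If $J$ is extreme, then $\mathcal L(e)=\mathcal L(e^\varphi)$. Otherwise let $J=J_i$ and let $\bar\varphi=(1-\varphi)1_{\mathcal S}$, which is again a weight. The function $e-e^\varphi$ vanishes near $x$, so
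\[
|\mathcal L(e)-\mathcal L(e^\varphi)|=\Big|\int_{\mathcal S}(e-e^\varphi)\,dt\Big|\le\Big|\int\bar\varphi e\,dt\Big|+C\|e\|_{L_1(J)}.
\]
By \eqref{elem}, $\|e\|_{L_1(J)}\le T+\sqrt{Tn\kappa}$. Next, apply \eqref{identity} with the weight $\bar\varphi$ and $h=\hat f$. Its left side vanishes by \eqref{fenchel}, whence
\[
\Big|\int\bar\varphi e\,dt\Big|\le\Big|\int\bar\varphi\,d\nu\Big|+|\Gamma_i(\hat f)| .
\]
We have $Y_i(\hat f)\le Y_i(e)+Y_i(f)\le1+\sqrt{m(J)/T}$. By Lemma~\ref{commutator} and Bernstein's inequality, the right side is $\lesssim T+\sqrt{Tn\kappa}$ outside an event of probability at most $2e^{-T}$. Together with \eqref{almost} and \eqref{lowerF}, this again gives $|\theta(\hat g_n)-\theta(g_0)|\lesssim T\omega_n$.

In both cases the bound holds with probability at least $1-Ce^{-cT}$ for every large power of two $T$. This proves \eqref{tail}. \hfill$\Box$

\section{Some explicit rates}

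By Theorem~\ref{main}, the root mean squared error of the MLE is $O(\omega_n)$, so rates now follow from deterministic calculations. In this section $g_0$ and $x$ are fixed, $n\to\infty$, and constants may depend on $g_0$ and $x$. Let $h=g-g_0$ with $g\in\D$ and $H^2(g,g_0)\le1/n$. Then, for bounded $\phi$,
\begin{equation}\label{hell}
\int|\phi h|\le2n^{-1/2}\Big(\int\phi^2g_0\Big)^{1/2}+n^{-1}\|\phi\|_\infty .
\end{equation}

\subsection{Case A: a local mass condition}

Suppose that $F_0(x+\rho)-F_0(x-\rho)=O(\rho^\gamma)$ as $\rho\to0$, for some $\gamma>0$. Let $I=(x-\rho,x+\rho)$ with $1/n\le\rho\le x/2$, and let $I'$ be its middle half. By \eqref{hell}, $\|h\|_{L_1(I)}\lesssim\sqrt{\rho/n}$. Integrating a smooth bump against $\mu_g\ge0$ gives
\[
|\mu_h|(I')\lesssim\mu_{g_0}(I)+\rho^{-k}\|h\|_{L_1(I)}.
\]
On $I'$, the function $h$ is a polynomial plus the $k$-fold integral of the restriction of $\mu_h$ to $I'$. Equivalence of norms on polynomials yields
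\begin{equation}\label{upper}
|h^{(j)}(x)|\lesssim\rho^{-j-1/2}n^{-1/2}+\rho^{k-1-j}\mu_{g_0}(I).
\end{equation}
Take $\rho=n^{-1/(2k-1+2\gamma)}$. The root mean squared error of $\hat g_n^{(j)}(x)$ is then
\[
O\big(n^{-(k-1-j+\gamma)/(2k-1+2\gamma)}\big),\qquad 0\le j\le k-1 .
\]
The mixing distribution function has the same bound as $j=k-1$, by the inversion formula
\[
F_g(x)=\int_0^xg+\sum_{j=1}^k\frac{(-x)^j}{j!}g^{(j-1)}(x).
\]
The rates sought by \citet{BW07} are the case $\gamma=1$.

\subsection{Case B: finite mixtures}

Suppose that $F_0$ has finite support. If $x$ is not an atom, \eqref{upper} with $\rho$ fixed gives $\omega_n=O(n^{-1/2})$ for every functional in \eqref{functionals}.

At an atom the same rate holds for $g^{(j)}(x)$ when $k\ge3$ and $j\le k-3$. Indeed, integrating $(y-x)^2$ times a bump gives $\int_{I'}(y-x)^2\,d|\mu_h|\lesssim n^{-1/2}$. Expand $(y-t)_+^{k-1}$ to first order in $y$ about $x$. The derivatives in $t$ of the remainder, up to order $k-3$, are $O((y-x)^2)$. So on $I'$, up to an error $O(n^{-1/2})$ in $C^{k-3}$, the function $h$ lies in a fixed finite-dimensional subspace of $C^{k-3}$. Equivalence of norms concludes the argument.

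\subsection{Case C: the end of the support}

Let $g_0(t)=k(1-t)_+^{k-1}$ and $\theta(g)=g(1)$. Then
\begin{equation}\label{endpoint}
\omega_n\asymp
\begin{cases}
n^{-(k-1)/k}, & k=2,3,\\
n^{-3/4}(\log n)^{-1/4}, & k=4,\\
n^{-(2k-5)/(2k-4)}, & k\ge5 .
\end{cases}
\end{equation}
For $k\ge3$ the MLE thus converges at this point faster than $n^{-1/2}$.

For the upper bound, let $M_j=\int_{(1,\infty)}(y-1)^j\,d\mu_g$. Then $g(1)\asymp M_{k-1}$, $M_0\lesssim1$ and $M_k\lesssim1/n$. For $k\le3$, H\"older's inequality gives $M_{k-1}\le M_0^{1/k}M_k^{(k-1)/k}$. For $k\ge4$ it gives
\[
M_{k-1}\le M_2^{1/(k-2)}M_k^{(k-3)/(k-2)}.
\]
Let $K(y)=(y-1)^2\chi(y)$, where $\chi$ is a smooth step rising from $0$ to $1$ inside $(0,1)$. Then $M_2\le\int K\,d\mu_h=\int K^{(k)}h$. A fixed $\chi$ gives $M_2\lesssim n^{-1/2}$ by \eqref{hell}. For $k=4$, let $\chi$ be a smooth function of $\log(2-2y)/\log n$ that rises while $1-y\in[n^{-1/8}/2,1/2]$. Then $|K^{(4)}(y)|\lesssim(1-y)^{-2}/\log n$ on this range, and \eqref{hell} gives $M_2\lesssim(n\log n)^{-1/2}$.

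For the lower bound, split the atom of $\mu_{g_0}$ into a fraction $p\le1/2$ at $1+\delta$ and a fraction $1-p$ at $1-p\delta/(1-p)$. The resulting perturbation has $h(1)\asymp p\delta^{k-1}$. With $s=1-t$, it satisfies $|h|\lesssim p\delta^2(|s|+\delta)^{k-3}$. It vanishes for $s<-\delta$, and also for $s>\delta$ if $k=2$. Hence
\[
H^2(g_0+h,g_0)\lesssim p\delta^k+p^2\delta^4\int_\delta^1s^{k-5}\,ds .
\]
Impose $p\delta^k=1/n$. Take $p=1/2$ for $k\le3$, $p=1/\log n$ for $k=4$, and $p\delta^2=n^{-1/2}$ for $k\ge5$. The right side is then $O(1/n)$. Shrinking $h$ by a constant factor and normalizing to a density proves \eqref{endpoint}.

\end{document}
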